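# CONDITIONAL LOWER BOUNDS FOR PARALLELIZABLE INTERIOR-POINT METHODS: EXPONENT 1/3 FOR LO AND EXPONENT 1/2 FOR SDO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iteration lower bounds are derived for all methods whose iterations, like Newton steps in finite precision, can be executed in polylogarithmic time by polynomially many processors. Nothing else is assumed about the kernel function, barrier, neighborhood or step size. The bounds rest on the hypothesis that computations with small memory admit no general polynomial parallel speed-up. Under it, for every $\sigma>0$, no such method has the iteration bound $O(n^{1/3-\sigma}\log\frac n\varepsilon)$ for linear optimization, or $O(n^{1/2-\sigma}\log\frac n\varepsilon)$ for semidefinite optimization, even when started on the central path. In the semidefinite case this matches the exponent of the classical upper bound. Under the weaker assumption $\mathrm P\ne\mathrm{NC}$, no such method has a polylogarithmic iteration bound. The proofs use an unconditional encoding of computations as conic problems that need to be solved only to inverse-polynomial accuracy.

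**Keywords:** linear optimization; semidefinite optimization; kernel function; interior-point algorithm; iteration complexity bound; parallel complexity.

## 1. Introduction

We study the linear optimization (LO) problem

$$(P)\qquad \min\{c^Tx: Ax=b,\ x\ge0\},$$

where $x\in\mathbb R^n$, and the semidefinite optimization (SDO) problem

$$(SP)\qquad \min\{\langle C,X\rangle:\mathcal A(X)=b,\ X\succeq0\},$$

where $X$ is symmetric of order $n$. In both cases we call $n$ the order of the problem.

Interior-point methods (IPMs) reach accuracy $\varepsilon$ from a central starting point in $O(\sqrt n\log\frac n\varepsilon)$ iterations. This is due to Renegar [20] for LO, and to Nesterov and Nemirovskii [18] and Alizadeh [1] for SDO. Lee and Sidford [15] replaced $n$ by the rank of $A$, up to logarithmic factors. For large-update methods, Peng et al. [19] and Bai et al. [4] obtained $O(\sqrt n\log n\log\frac n\varepsilon)$ by changing the kernel function.

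Li, Zhang and Ji [16] reached the same bound with a further kernel function. They asked whether some kernel function gives $O(\sqrt n\log\frac n\varepsilon)$ or even less, and they proposed the study of conic problems. Since observed iteration counts hardly grow with $n$, one would like to know how far below $\sqrt n$ any choice of search direction can go.

The known lower bounds for IPMs are geometric. Todd and Ye [23] proved a bound of order $n^{1/3}$ for a class of long-step methods. Deza et al. [9] came within logarithmic factors of $\sqrt n$ for methods that follow the classical central path. Their examples rely on redundant constraints and are easy for the method of [15]. Allamigeon et al. [2], [3] excluded strong polynomiality for path-following with any self-concordant barrier, using exponentially long coefficients. All these results restrict the trajectory of the method.

Parallel complexity offers another approach, because a linear system can be solved in polylogarithmic parallel time [6]. Dobkin et al. [10] showed that LO is P-hard. Their reduction needs exponentially small $\varepsilon$, so it is compatible even with the bound $O(\log\frac n\varepsilon)$. Hardness at modest accuracy follows from proof systems, as in Feige and Kilian [11] and Kalai et al. [14], through reductions of quasi-polynomial size. The logarithmic-space verifiers of Goldwasser et al. [13] are also related. To our knowledge, these works yield no exponent comparable with $\frac12$.

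We give a reduction whose size is small enough for this purpose. A computation of $T$ steps on $w$ bits is encoded as an LO problem of order $w^{O(1)}T^{3+\eta}$, and as an SDO problem of order $w^{O(1)}T^{2+\eta}$, for any fixed $\eta>0$. A point on the central path is known, and accuracy $n^{-4}$ reveals the result of the computation. For methods with parallelizable iterations (Definition 1), this has three consequences.

- Unless $\mathrm P=\mathrm{NC}$, there is no iteration bound polynomial in $\log\frac n\varepsilon$.
- Under Hypothesis S of Section 2, there is no bound $O(n^{1/3-\sigma}\log\frac n\varepsilon)$ for LO.
- Under the same hypothesis, there is no bound $O(n^{1/2-\sigma}\log\frac n\varepsilon)$ for SDO. Thus the classical exponent cannot be lowered.

Hypothesis S says that computations with small memory cannot all be sped up polynomially by parallelism. Some assumption is unavoidable at this generality: if $\mathrm P=\mathrm{NC}$, one parallelizable iteration can solve $(P)$.

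The main tool is a hash function with nearly optimal parameters whose collision bound can be proved from polynomially many linear constraints. Several ingredients are borrowed. Folding with random field elements comes from the sum-check protocol [17]. Tables with consistent marginals come from Sherali and Adams [22] and from no-signaling proofs, as used in [14]. The saving for SDO follows the idea of quantum fingerprinting [7] and the link between semidefinite lifts and quantum communication [12]. Deriving polynomial parallel lower bounds from size-efficient reductions goes back to Condon [8].

Section 2 fixes the model. Section 3 introduces the fingerprint function and its linear certificate. Section 4 constructs and analyzes the encoding. Section 5 derives the iteration bounds, and Section 6 lists what remains open.

Our notation is as follows. The vector $e$ has all entries one, $e_a$ is a unit vector, and $I$ is the identity matrix. For arrays of the same shape, $\langle Y,Z\rangle$ is the sum of the products of corresponding entries. The tensor product is written $\otimes$, with $f^{\otimes0}=1$. Logarithms are to base 2.

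## 2. Preliminaries

We call a problem of order $n$ *centered* if it has the form

$$\min\{e^Tx:Ax=Ae,\ x\ge0\}\quad\text{or}\quad\min\{\operatorname{tr}X:\mathcal A(X)=\mathcal A(I),\ X\succeq0\},\tag{1}$$

with at most $n^3$ equations, whose coefficients are integers of absolute value at most $2n$. The point $x=s=e$, $y=0$, respectively $X=S=I$, $y=0$, lies on the primal-dual central path and has duality gap $n$.

A *parallel algorithm* is a logspace-uniform family of Boolean circuits of polynomial size and bounded fan-in. Its *time* is its depth. NC is the class of problems solvable in polylogarithmic time. Logspace computations, ranks of rational matrices and solutions of rational linear systems all need only polylogarithmic time; see [6] for the linear algebra. In particular, dependent equations can be removed from (1) in this time, by computing the ranks of all initial sets of rows.

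**Definition 1** An iterative method is *parallelizable* if, on centered problems with $\varepsilon=n^{-4}$,

- its state has a number of bits polynomial in $n$;
- its initialization, each iteration and its output are computed by parallel algorithms in polylogarithmic time.

The output is required only to be a number within $\varepsilon$ of the optimal value.

A parallelizable method with $O(n^a)$ iterations gives a parallel algorithm with time $n^a\log^{O(1)}n$.

**Remark 1** An inner iteration of the generic algorithm of [4], [16] forms $v=\sqrt{xs/\mu}$ and a column scaling $\bar A$ of $A$. It then solves

$$\bar Ad_x=0,\qquad \bar A^T\Delta y+d_s=0,\qquad d_x+d_s=-\nabla\Psi(v),$$

where $\Psi(v)=\sum_i\psi(v_i)$, and chooses a step size. The work consists of coordinatewise evaluations and one linear system, and polynomially many step sizes can be tried simultaneously. Definition 1 abstracts this structure. It also allows random access to all data and polynomially many simultaneous linear systems per iteration. It is a condition on a finite-precision implementation, and we do not carry out a rounding analysis of any particular method.

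A *program* of length $T$ on $w$ registers consists of an initial state $z^0\in\{0,1\}^w$ and $T$ instructions. Registers are numbered from $0$ to $w-1$. Instruction $t$ names three registers $a_t,a_t',a_t''$, not necessarily distinct, and acts by

$$\beta^t=(z^{t-1}_{a_t},z^{t-1}_{a_t'}),\qquad z^t=z^{t-1}+\beta^t_1\beta^t_2\,e_{a_t''}\pmod 2.\tag{2}$$

The *result* of the program is $\beta_1^T\beta_2^T$. An instruction with $a_t=a_t'=a_t''$ erases a register. With one register holding the constant 1 and one scratch register, any Boolean gate takes a bounded number of instructions. Hence computing the result is P-complete.

**Hypothesis S** *For all $\sigma,\gamma>0$, no parallel algorithm computes the result of every program with $w\le T^\gamma$ in time $O(T^{1-\sigma})$.*

**Remark 2** Hypothesis S is a worst-case form of the sequentiality assumptions behind time-lock puzzles [21] and verifiable delay functions [5]. For example, $t$ successive squarings modulo an $r$-bit number form a program of length $O(tr^2)$ on $O(r)$ registers. If Hypothesis S failed, then for $t$ a large fixed power of $r$, polynomially many processors could perform these squarings in time $t^{1-\sigma'}$ for some $\sigma'>0$.

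## 3. The new fingerprint function and its properties

Fix an integer $\ell\ge3$, let $J\ge1$, and put

$$B=2^{\ell+1},\qquad q=B^\ell,\qquad Q=q^J,\qquad \kappa=B+7.$$

Let $\mathbb F$ be the field with $q$ elements. We regard bits as elements of $\mathbb F$. For a state $z$ and a *seed* $\rho\in\mathbb F^J$, let $p_0(i)=z_i$ for $i<w$ and $p_0(i)=0$ for $i\ge w$. For $1\le j\le J$ and $i\ge0$ define

$$p_j(2i)=\sum_{l=0}^{B-1}\rho_j^{\,l}\,p_{j-1}(Bi+l),\qquad p_j(2i+1)=p_{j-1}(i).\tag{3}$$

The *hash* of $z$ is

$$h_\rho(z)=(p_1(0),\dots,p_J(0))\in\mathbb F^J.$$

The *fingerprint* $f(z)\in\{0,1\}^{Q^2}$ has coordinates indexed by pairs $(\rho,\zeta)\in\mathbb F^J\times\mathbb F^J$, and equals 1 exactly where $\zeta=h_\rho(z)$. It therefore has $Q$ ones.

Since $h_\rho$ is additive, the involution $(\rho,\zeta)\mapsto(\rho,\zeta+h_\rho(e_a))$ defines a symmetric permutation matrix $\Pi_a$ with

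$$f(z+e_a)=\Pi_af(z).\tag{4}$$

In (3), a nonzero entry at position $i$ is always copied to position $2i+1$. It also produces a nonzero entry at $2\lfloor i/B\rfloor$, unless $\rho_j$ is a root of a nonzero polynomial of degree less than $B$. To stay away from position 0, the entry must meet such a root at most levels. We now make this precise.

Fix a register $a$. A *route* is a string $R\in\{0,1\}^J$, and $|R|$ is its number of ones. It determines positions by $i_0=a$ and

$$i_j^*=2\lfloor i_{j-1}/B\rfloor,\qquad i_j=\begin{cases}i_j^*,&R_j=1,\\2i_{j-1}+1,&R_j=0.\end{cases}$$

Note that $i_j^*$ depends only on $R_1,\dots,R_{j-1}$. The route is *proper* if $i_j^*\ne0$ whenever $R_j=1$.

**Lemma 1** *With $\delta:=w^\ell Q^{-1+2/\ell}$, one has*

$$\sum_{R\ \mathrm{proper}}(B/q)^{J-|R|}\le\delta.$$

*Proof.* Let $R$ be proper. If $R_j=0$, then $i_j+1=2(i_{j-1}+1)$. If $R_j=1$, then $i_{j-1}\ge B$, and so

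$$i_j+1\le 4(i_{j-1}+1)/B=2^{1-\ell}(i_{j-1}+1).$$

Thus $1\le w2^{J-\ell|R|}$, that is, $|R|\le(J+\log w)/\ell$. There are $2^J$ routes, and $B/q=2^{-(\ell^2-1)}$. The logarithm of the sum is therefore at most

$$J-(\ell^2-1)\Big(J-\frac{J+\log w}{\ell}\Big)\le\ell\log w-(\ell+1)(\ell-2)J.$$

Since $\log Q=\ell(\ell+1)J$, the right side equals $\log\delta$. ∎

We next express this collision bound through linear constraints. A *node* is a triple $(j,i,(\rho_1,\dots,\rho_j))$. It stands for $p_j(i)$, which depends on the seed only through this prefix. We call $j$ its level, and write $(j,i)$ when the seed is understood.

Fix a bit $\beta$ as well as the register $a$. For each route $R$ and seed $\rho$, the *window* $W(R,\rho)$ consists of the nodes

$$(j,0),\quad(j,i_j^*),\quad(j,i_j),\quad(j-1,Bi_j^*/2+l)\qquad(1\le j\le J,\ 0\le l<B).$$

The last group contains $(j-1,i_{j-1})$. A labeling of the window by elements of $\mathbb F$ is *admissible* if $(0,a)$ has label $\beta$, and (3) holds at the nodes $(j,i_j^*)$ and $(j,i_j)$ for $1\le j\le J$.

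Let the vector $u$ have one coordinate for each pair $(R,\rho)$ and each admissible labeling of $W(R,\rho)$. The *mass* of a set of labelings in a window is the sum of the corresponding coordinates. We define three linear maps.

- $Gu$ lists, for any two windows and any labeling of their common nodes, the difference of the masses of that labeling in the two windows.
- $Mu$ is the total mass of the window $W(0,0)$.
- $(\Phi u)_{\rho,\zeta}$ is the mass, in $W(0,\rho)$, of the labelings that give $\zeta$ to the nodes $(1,0),\dots,(J,0)$.

There are $2^JQ\le Q^2$ windows, each with at most $Q^{B+3}$ labelings. Hence $G$ has at most $Q^\kappa$ rows and at most $Q^\kappa$ columns. All three matrices have entries in $\{0,\pm1\}$.

**Lemma 2** *Let $z\in\{0,1\}^w$.*

(a) *If $z_a=\beta$, there is a 0/1 vector $u$ with $Gu=0$, $Mu=1$ and $\Phi u=f(z)$.*

(b) *Put $\vartheta=1$ if $z_a=\beta$, and $\vartheta=\delta$ otherwise. Then every $u\ge0$ satisfies*

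$$\frac1Qf(z)^T\Phi u\le\vartheta\,Mu+Q\|Gu\|_1.\tag{5}$$

*Proof.* For (a), put mass 1 in each window on the labeling given by the values of (3) at $z$.

For (b), let $\tau=\|Gu\|_1$. If an event depends only on nodes common to two windows, its masses in the two windows differ by at most $\tau$. In particular, every window has total mass at most $Mu+\tau$. The left side of (5) is the average over $\rho$ of $(\Phi u)_{\rho,h_\rho(z)}$, so this settles the case $z_a=\beta$.

Now let $z_a\ne\beta$. Call a node *wrong* if its label differs from its value at $z$. Define two events:

- $\mathcal O$: none of the nodes $(1,0),\dots,(J,0)$ is wrong.
- $\mathcal E_j$: for each $1\le l\le j$, the node $(l,i_l^*)$ is wrong if and only if $R_l=1$.

In an admissible labeling of $W(R,\rho)$,

$$\mathcal E_j\ \text{ implies that }(j,i_j)\text{ is wrong.}\tag{6}$$

Indeed, $(0,a)$ is wrong. If $R_l=1$, then $i_l=i_l^*$. If $R_l=0$, then $(l,i_l)$ is a copy of $(l-1,i_{l-1})$.

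*Step 1: splitting by routes.* Fix $\rho$. For a string $R'$ of length $j$, let $U(R')$ be the mass of $\mathcal O\cap\mathcal E_j$ in the window whose route is $R'$ followed by zeros. Then $U(\emptyset)=(\Phi u)_{\rho,h_\rho(z)}$.

Let $R'$ have length $j-1$, and split the event counted by $U(R')$ according to whether $(j,i_j^*)$ is wrong. The part where it is not wrong has mass $U(R'0)$. The other part depends only on nodes that also lie in the window of $R'1$, so its mass is at most $U(R'1)+\tau$. Consequently,

$$(\Phi u)_{\rho,h_\rho(z)}\le\sum_{R\in\{0,1\}^J}U(R)+2^J\tau.\tag{7}$$

If $R$ is not proper, then $\mathcal O\cap\mathcal E_J$ is empty and $U(R)=0$.

*Step 2: averaging over seeds.* Fix $R$. For $\rho'\in\mathbb F^j$, let $V(\rho')$ be the mass of $\mathcal E_j$ in the window whose seed is $\rho'$ followed by zeros.

Take $\rho'\in\mathbb F^{j-1}$. The windows belonging to the strings $\rho'r$, $r\in\mathbb F$, have the same nodes at levels below $j$. The event $\mathcal E_{j-1}$ depends only on these nodes. Hence $V(\rho'r)\le V(\rho')+\tau$ for every $r$.

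If $R_j=0$, more is true. For a labeling of these common nodes, let $D_l$ be the label of $(j-1,Bi_j^*/2+l)$ minus its value at $z$. Let $\mathcal B_r$ be the set of labelings that satisfy $\mathcal E_{j-1}$ and

$$(D_0,\dots,D_{B-1})\ne0,\qquad\sum_{l=0}^{B-1}D_lr^l=0.$$

In the window of $\rho'r$, the event $\mathcal E_j$ implies $\mathcal B_r$, by (6) and (3). So $V(\rho'r)$ exceeds the mass of $\mathcal B_r$ in the window of $\rho'$ by at most $\tau$. Each labeling belongs to fewer than $B$ of the sets $\mathcal B_r$. It follows that

$$\frac1q\sum_{r\in\mathbb F}V(\rho'r)\le\frac BqV(\rho')+\tau.$$

We have $V(\emptyset)\le Mu+\tau$, and $U(R)\le V(\rho)$ for a full seed $\rho$. By induction on $j$, the average of $U(R)$ over $\rho$ is thus at most

$$(B/q)^{J-|R|}Mu+(J+1)\tau.$$

Insert this in (7) and apply Lemma 1. Since $(J+2)2^J\le Q$, we obtain (5). ∎

## 4. Analysis of the encoding

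We first amplify Lemma 2 by tensor powers, and then connect the instructions of a program. The two problem classes are treated together, with

$$d=2\ \text{ for LO},\qquad d=1\ \text{ for SDO}.$$

### 4.1. Tensor powers of the fingerprint

For $i\ge0$ we define a cone $\mathcal K_i$ of arrays in $(\mathbb R^{Q^2})^{\otimes i}$.

- For LO, $\mathcal K_i$ consists of the nonnegative arrays. Its order is $Q^{2i}$.
- For SDO and even $i$, read the array as a matrix whose rows are indexed by the first $i/2$ indices. This matrix must be symmetric positive semidefinite. The order is $Q^i$.
- For SDO and odd $i$, each of the $Q^2$ slices obtained by fixing the last index must lie in $\mathcal K_{i-1}$. The total order is $Q^{i+1}$.

In every case the order lies between $Q^{di}$ and $Q^{di+1}$. The cone contains $f(z)^{\otimes i}$ for all $z$, and any two of its members have a nonnegative inner product. For an array $Y$ with $i$ indices, put

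$$\Lambda_z(Y)=Q^{-i}\langle Y,f(z)^{\otimes i}\rangle.$$

This number is an average of $Q^i$ entries of $Y$, and it is nonnegative for $Y\in\mathcal K_i$.

Let $k=\ell(\kappa+1)$. A *tower* for the register $a$ and the bit $\beta$ has variables $Y_i\in\mathcal K_i$ for $0\le i\le k$, and $Z_{i,\nu}\in\mathcal K_{i-1}$ for $1\le i\le k$, where $\nu$ runs over the columns of $G$. Its equations, for $1\le i\le k$, are

$$\sum_\nu G_{r\nu}Z_{i,\nu}=0\ \text{ for all rows }r,\qquad Y_{i-1}=\sum_\nu M_\nu Z_{i,\nu},\qquad Y_i=\sum_\nu Z_{i,\nu}\otimes\Phi_\nu.\tag{8}$$

Here $M_\nu$ and $\Phi_\nu$ are columns of $M$ and $\Phi$.

**Lemma 3** *Assume that $\delta\le1$, and let $z\in\{0,1\}^w$.*

(a) *If $z_a=\beta$, the tower has a solution with 0/1 entries such that $Y_0=1$ and $Y_k=f(z)^{\otimes k}$.*

(b) *Suppose that the variables lie in their cones and that each scalar equation in* (8) *holds with error at most $\Delta$. Put $E=3kQ^{\kappa+1}\Delta$. Then, with $\vartheta$ as in Lemma 2,*

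$$\Lambda_z(Y_k)\le\vartheta^kY_0+E.$$

*Proof.* For (a), take $Y_i=f(z)^{\otimes i}$ and $Z_{i,\nu}=u_\nu f(z)^{\otimes(i-1)}$, with $u$ from Lemma 2(a).

For (b), fix $i$ and put $u_\nu=\Lambda_z(Z_{i,\nu})\ge0$. Applying the averaging functional $\Lambda_z$ to (8) gives

$$\|Gu\|_1\le Q^\kappa\Delta,\qquad Mu\le\Lambda_z(Y_{i-1})+\Delta,\qquad\Lambda_z(Y_i)\le\frac1Qf(z)^T\Phi u+\Delta.$$

By Lemma 2(b), $\Lambda_z(Y_i)\le\vartheta\Lambda_z(Y_{i-1})+3Q^{\kappa+1}\Delta$. Iterating over $i$ proves the claim. ∎

### 4.2. Growth behavior of the error

Let a program be given, together with an integer $1\le L\le T$. Choose the least $J\ge1$ for which

$$\xi:=\delta^k\le\frac L{2T}.\tag{9}$$

For each instruction $t$ and each pair $\beta\in\{0,1\}^2$, introduce a scalar $\pi_{t,\beta}\ge0$ and an array $Y_{t,\beta}\in\mathcal K_k$. Attach two towers, one for $(a_t,\beta_1)$ and one for $(a_t',\beta_2)$. Both use $\pi_{t,\beta}$ as their $Y_0$ and $Y_{t,\beta}$ as their $Y_k$.

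Let $\Gamma_{t,\beta}$ be $\Pi_{a_t''}^{\otimes k}$ if $\beta=(1,1)$, and the identity otherwise. Add the equations

$$\begin{aligned}
&\sum_\beta Y_{1,\beta}=f(z^0)^{\otimes k},\qquad\sum_\beta Y_{t,\beta}=\sum_\beta\Gamma_{t-1,\beta}Y_{t-1,\beta}\quad(2\le t\le T),\\
&\sum_\beta\pi_{t,\beta}=1\quad(1\le t\le T),\qquad\pi_{T,(1,1)}=1.
\end{aligned}\tag{10}$$

Collect all variables in a block-diagonal matrix $X\succeq0$ of order $N$, which is diagonal for LO. Write (8) and (10) as $\mathcal F(X)=g$. The coefficients of the array entries are $0$ or $\pm1$, and $g$ is a 0/1 vector.

There are $8T$ towers. Each has order at most $3kQ^{dk+\kappa+1}$ and at most $kQ^{2k+\kappa}$ equations. Hence

$$TQ^{dk}\le N\le24kT\,Q^{k(d+1/\ell)},\tag{11}$$

and the number of equations is at most $9kTQ^{2k+\kappa}\le TQ^{3k}\le N^3$.

**Lemma 4** *If the result of the program is 1, then $\mathcal F(X)=g$ has a solution $X\succeq0$ with 0/1 entries. If the result is 0, then every $X\succeq0$ satisfies*

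$$\|\mathcal F(X)-g\|_\infty\ge2^{-L}N^{-2}.$$

*Proof.* Let the result be 1. For $\beta=\beta^t$, fill both towers by Lemma 3(a) with $z=z^{t-1}$. Set all other towers to zero. Then (10) follows from (2) and (4).

Now let the result be 0. Put $\Delta=\|\mathcal F(X)-g\|_\infty$, and let $E\ge\Delta$ be as in Lemma 3. Define

$$\omega_0=1,\qquad\omega_t=\Lambda_{z^{t-1}}(Y_{t,\beta^t}),\qquad\bar\pi_t=\sum_{\beta\ne\beta^t}\pi_{t,\beta},\qquad H_t=1-\omega_t+2E.$$

Lemma 3(b) and (10) give $\omega_t\le\pi_{t,\beta^t}+E\le1-\bar\pi_t+2E$. Thus

$$0\le\bar\pi_t\le H_t.\tag{12}$$

By (4), for $t\ge2$,

$$\Lambda_{z^{t-1}}(\Gamma_{t-1,\beta}Y_{t-1,\beta})=\Lambda_{z'}(Y_{t-1,\beta}),\qquad z'=z^{t-1}+\beta_1\beta_2e_{a''_{t-1}}.$$

This is nonnegative for every $\beta$, and it equals $\omega_{t-1}$ for $\beta=\beta^{t-1}$. Applying $\Lambda_{z^{t-1}}$ to the first line of (10) therefore yields

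$$\sum_\beta\Lambda_{z^{t-1}}(Y_{t,\beta})\ge\omega_{t-1}-E.$$

The same inequality holds for $t=1$, because $\Lambda_{z^0}(f(z^0)^{\otimes k})=1$.

For each of the three pairs $\beta\ne\beta^t$, one of the two towers prescribes a bit that disagrees with $z^{t-1}$. By Lemma 3(b), these pairs contribute at most $\xi\bar\pi_t+3E$ to the last sum. Hence $\omega_{t-1}\le\omega_t+\xi\bar\pi_t+4E$, and (12) gives

$$(1-\xi)H_t\le H_{t-1}+4E,\qquad H_0=2E.$$

By (9) we have $\xi\le\frac12$, so $(1-\xi)^{-T}\le4^{\xi T}\le2^L$. It follows that $H_T\le6T2^LE$.

Since the result is 0, we have $\beta^T\ne(1,1)$. Therefore $H_T\ge\bar\pi_T\ge\pi_{T,(1,1)}\ge1-E$. Combining the two bounds,

$$1\le7T2^LE=21k\,TQ^{\kappa+1}2^L\Delta\le N^22^L\Delta.$$

The last step uses $TQ^{\kappa+1}\le N$ and $21k\le Q^k\le N$. ∎

### 4.3. A starting point on the central path

The following theorem uses no complexity assumption.

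**Theorem 1** *For every $\eta>0$ there is a constant $C_\eta$ with the following property. From a program of length $T$ on $w$ registers and an integer $1\le L\le T$, one can construct in logarithmic space a centered LO problem $(d=2)$, or a centered SDO problem $(d=1)$, whose order satisfies*

$$T(T/L)^d\le n\le C_\eta\,w^{C_\eta}\,T\,(T/L)^{d+\eta}.\tag{13}$$

*Its optimal value is $n-2$ if the result of the program is 1, and at least $n-2+2^{-L}n^{-3}$ if the result is 0.*

*Proof.* Choose $\ell\ge3$ with $(d+1/\ell)/(1-2/\ell)\le d+\eta$. Adjoin two scalars $x',x''\ge0$ to $X$, so that $n=N+2$, and consider

$$\min\big\{\operatorname{tr}X+x'+x'':\ \mathcal F(X)+x''(g-\mathcal F(I))=g,\ \ \operatorname{tr}X+x'-x''=N\big\}.$$

The point $X=I$, $x'=x''=1$ is feasible, and $\|g-\mathcal F(I)\|_\infty\le N+1$. After doubling the equations, the symmetric coefficient matrices have integer entries of absolute value at most $2n$. They are block diagonal, so allowing arbitrary positive semidefinite matrices does not change the optimal value. Thus the problem is centered.

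On the feasible set the objective equals $N+2x''$. If the result is 1, the solution of Lemma 4 has trace at most $N$, so $x''=0$ is feasible. If the result is 0, Lemma 4 gives $(N+1)x''\ge2^{-L}N^{-2}$. This proves the claim about the optimal value.

Put $K=2w^{\ell k}T/L$. The minimality of $J$ in (9) gives

$$K\le Q^{k(1-2/\ell)}\le q^kK.$$

Since $q$ and $k$ depend only on $\eta$, (13) follows from (11).

It remains to check the space bound. Seeds, routes, labelings and array indices have $O(\log n)$ bits. The hashes $h_\rho(z^0)$ and $h_\rho(e_a)$ are evaluated by traversing the recursion (3), which has depth $J=O(\log n)$ and constant branching over a fixed field. All remaining data are obtained by checking local relations and counting. No state other than $z^0$ is computed. ∎

## 5. Iteration complexity

We first treat arbitrary parallel algorithms, over a whole range of accuracies.

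**Theorem 2** *Assume Hypothesis S. Let $0\le\lambda<1$ and $\sigma>0$. No parallel algorithm approximates the optimal values of all centered problems to within $\varepsilon=n^{-4}2^{1-n^\lambda}$ in time*

$$O\big(n^{(1+2\lambda)/3-\sigma}\big)\ \text{ for LO},\qquad\text{or}\qquad O\big(n^{(1+\lambda)/2-\sigma}\big)\ \text{ for SDO}.$$

*Proof.* Put $\chi=(1+d)/(1+d\lambda)\ge1$, and suppose that some algorithm has time $O(n^{1/\chi-\sigma})$. By decreasing $\lambda$ slightly and decreasing $\sigma$, we may assume that $\lambda$ is rational and that $\sigma<1/\chi$. Take $\eta=\sigma/4$ and $\gamma=\eta/C_\eta$.

Given a program with $w\le T^\gamma$, apply Theorem 1 with $L=\lfloor T^{\lambda\chi}\rfloor$. This is allowed because $\lambda\chi\le1$. As $1+d-d\lambda\chi=\chi$, inequality (13) gives

$$T^\chi\le n=O(T^{\chi+2\eta}).$$

In particular $L\le n^\lambda$, so $2\varepsilon<2^{-L}n^{-3}$. The approximate optimal value therefore determines the result of the program.

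The reduction takes polylogarithmic time. The approximation takes time

$$O\big(T^{(\chi+2\eta)(1/\chi-\sigma)}\big)=O\big(T^{1+2\eta-\sigma}\big)=O\big(T^{1-\sigma/2}\big).$$

The circuits have size polynomial in $T$, which contradicts Hypothesis S. ∎

**Corollary 1** *Assume Hypothesis S, and let $\sigma>0$ and $r\ge0$. Even on centered problems, no parallelizable method has the iteration bound*

$$O\Big(n^{1/3-\sigma}\log^r\frac n\varepsilon\Big)\ \text{ for LO},\qquad\text{or}\qquad O\Big(n^{1/2-\sigma}\log^r\frac n\varepsilon\Big)\ \text{ for SDO}.$$

*Proof.* For $\varepsilon=n^{-4}$, such a method gives a parallel algorithm with time $O(n^{1/(1+d)-\sigma/2})$. This contradicts Theorem 2 with $\lambda=0$. ∎

Corollary 1 covers every parallelizable implementation of a kernel-function method. The kernel function may depend on $n$, on the data and on the iteration. For SDO, the exponent $\frac12$ in the bounds of [1], [18] and [19] therefore cannot be lowered by such a method unless Hypothesis S fails.

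For the last result no restriction on the number of registers is needed.

**Corollary 2** *The following tasks are P-hard under logspace reductions:*

(a) *approximating the optimal value of a centered LO problem to within $n^{-4}$;*

(b) *approximating to within $n^{-4}$ the value of a zero-sum game whose matrix has entries in $[-1,1]$ and larger dimension $n$.*

*Hence, unless $\mathrm P=\mathrm{NC}$, no parallelizable method for LO has an iteration bound polynomial in $\log\frac n\varepsilon$.*

*Proof.* A Boolean circuit with its input is a program with one register per input and gate, apart from a bounded number of extra registers. Theorem 1 with $\eta=1$ and $L=1$ gives (a), and with it the last assertion.

For (b), write the LO system of Lemma 4, with $L=1$, as $Fx=g$, $x\ge0$. Put

$$\hat F=\frac{N[F,\,0]-ge^T}{N+1},$$

and let the game have the rows of $\hat F$ and of $-\hat F$. Its value is the minimum of $\|Fx-g\|_\infty/(N+1)$ over $x\ge0$ with $e^Tx\le N$. By Lemma 4, this value is 0 if the result is 1, and at least $\frac12(N+1)^{-3}>2n^{-4}$ otherwise. ∎

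## 6. Concluding remarks

We have encoded computations in centered conic problems that need only inverse-polynomial accuracy. Under Hypothesis S, a parallelizable method cannot have an iteration exponent below $\frac13$ for LO or below $\frac12$ for SDO. The reduction is deterministic, so the same conclusions hold for randomized methods under the randomized form of the hypothesis.

Three limitations should be noted. First, for LO the exponent is only confined to the interval $[\frac13,\frac12]$, and closing this gap is the main open problem. Second, the bounds lose a factor $n^\sigma$, so they do not decide the part of the question in [16] that concerns the factor $\log n$. Third, they concern sequential rounds of parallelizable work. They do not bound the total number of arithmetic operations, for which see [24], or the number of factorizations in a method that runs a long sequential loop between them.
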